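# Federated Langevin Dynamics: The optimal communication cost of tracking the diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for Federated Averaging Langevin Dynamics (FALD) and its variant VR-FALD\* are proved by showing that the averaged parameter stays close to the global Langevin diffusion driven by the same noise. We determine how far guarantees of this kind can be improved when local computation is free. Consider $b$ clients with smooth, strongly convex potentials in dimension $d\ge4$, who share a fraction $\tau$ of the noise. Up to one logarithmic factor, the number of averaging rounds needed to track the diffusion within $\epsilon$ is
$$\sqrt{(1-\tau)d/b}\;\epsilon^{-1}+(d/b)^{1/4}\epsilon^{-1/2}.$$
Thus the exponents of $d$ and $1/\epsilon$ in the bounds for VR-FALD\* can be halved, and no further. The lower bound covers every communication protocol, even when all clients have the same minimizer. The upper bound comes from an explicit scheme with three averages per step. For Lipschitz Hessians in fixed dimension, the optimal cost is $(1-\tau)^{1/3}\epsilon^{-2/3}+\epsilon^{-1/3}$, again up to a logarithm.

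## 1 Introduction

In Bayesian federated learning, $b$ clients hold potentials $U^1,\dots,U^b$ and want a draw from $\pi\propto\exp(-\sum_iU^i)$. Communication is the scarce resource. FALD (Deng et al., 2021) saves it by running local Langevin chains and averaging them occasionally. Plassier, Durmus and Moulines (2023) added control variates to obtain VR-FALD\*, and singled out the regime where local computation is free, their Scenario A. With $n$ communications per unit of time and a vanishing local step, their Theorem 3 gives a long-run squared error of order at most
$$\frac{(1-\tau)d}{n}+\frac{d}{bn^2}.\tag{1}$$
They conclude that repeated interaction and correlated noise both matter.

The bound (1) is stated in Wasserstein distance, but its proof controls a stronger quantity: the mean squared distance to the Langevin diffusion driven by the clients' own noise. We call this the *tracking error*. We ask how small it can be made by any control variates, local solver or encoding of the messages.

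**Contributions.**

- We prove that every protocol exchanging $nd$ bits has worst-case tracking error at least of order $\frac db\big(\frac{1-\tau}{n^2}+\frac1{n^4}\big)$. Local computation and interaction are unrestricted.
- We construct a scheme, RC-FALD, that attains this error in $O(n)$ averaging rounds with words of logarithmic length. It needs no bound on heterogeneity.
- With Lipschitz Hessians and fixed $d,b$, we show that the optimal error is of order $(1-\tau)n^{-3}+n^{-6}$, up to logarithms. In both smoothness classes, sharing the noise doubles the optimal exponent.

**Related works.** Plassier et al. (2023, Proposition 2) bound the bias of FALD from below, and Liang et al. (2025) give a lower bound for federated Hamiltonian Monte Carlo. Each concerns one algorithm. The best rate we know for a local-update sampler under general heterogeneity is $\tilde O((d/\epsilon^2)^{1/3})$ rounds (Liang et al., 2026), obtained by coupling with Hamiltonian dynamics. With shared noise, RC-FALD needs $O((d/\epsilon^2)^{1/4})$.

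Samplers that only approximate the law $\pi$ can be faster. Chen et al. (2026) obtain dimension dependence $d^{1/5}$ in gradient queries. OpenAI (2026) obtains $d^{o(1)}$ for well-conditioned targets at constant total variation error, and Zhou and Suzuki (2026) give a subpolynomial query lower bound. A query amounts to an averaging step, so a polynomial lower bound should not be expected for the law alone. Our lower bound concerns tracking.

The closest result is that of Cao, Lu and Wang (2021). They show that the randomized midpoint method of Shen and Lee (2019) has optimal strong error for underdamped Langevin dynamics. Like Clark and Cameron (1980), they restrict access to the equation's data. Our clients know their data completely, so there are no unqueried regions to exploit.

We use random bump functions, as is customary in that literature, but the obstacle is the cost of estimating an inner product. That cost is known from the Gap-Hamming problem (Chakrabarti and Regev, 2012; Vidick, 2012; see also Hadar et al., 2019), and Lemma 5 is a mean-square variant of it. The new step is to find such an inner product inside the diffusion, for potentials chosen independently of the noise. Our algorithm combines local integration with the random-time residual correction of randomized ODE solvers (Heinrich and Milla, 2008; Daun, 2011).

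**Notation and Convention.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_p$ for the $L^p$ norm of a random variable, and $\|\cdot\|_\infty$ for the supremum norm of a function. The symbols $\lesssim$ and $\gtrsim$ hide constants depending only on $m,L$, and on $\tilde L$ when HX1 is assumed. Throughout, $b\ge2$ and $\tau\in[0,1]$.

## 2 Algorithm derivation

Let $\bar U=b^{-1}\sum_iU^i$ and fix $0<m<L$.

**A1.** Each $U^i:\mathbb R^d\to\mathbb R$ is $m$-strongly convex with $L$-Lipschitz gradient. The minimizer $x_\star$ of $\bar U$ satisfies $|x_\star|^2\le d/(bm)$.

The next assumption is optional. Here $\tilde L>0$ is fixed.

**HX1.** Each $U^i$ is $C^3$, and $\nabla^2U^i$ is $\tilde L$-Lipschitz in operator norm.

Take independent two-sided Brownian motions $\tilde W,\tilde W^1,\dots,\tilde W^b$. As in Plassier et al. (2023, Section 3), set
$$W=\sqrt\tau\,\tilde W+\sqrt{(1-\tau)/b}\,\sum_i\tilde W^i,\qquad d\mathsf X_t=-\nabla\bar U(\mathsf X_t)\,dt+\sqrt{2/b}\,dW_t.\tag{2}$$
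The distance between two solutions contracts by $e^{-mt}$ in time $t$. Hence the solution started from $0$ at time $-T$ converges, as $T\to\infty$, to a stationary solution $\mathsf X$. The variable $\mathsf X_0$ is a function of the potentials and the noise, and has law $\pi$. The tracking error of an output $\hat X$ is
$$\mathbb E|\hat X-\mathsf X_0|^2\ \ge\ \mathbf W_2^2(\mathrm{Law}(\hat X),\pi).$$

**Averaging protocols.** Client $i$ knows $U^i$ and $\tilde W^i$. Everyone knows $\tilde W$ and an independent random seed. In each round, every client submits a vector of $d$ integers modulo $2^w$, computed from its data and the past, and the server publishes their sum. The stopping rule and the output depend on public information.

This is federated averaging with $w$-bit words. Some limit on precision is necessary, since one real number can encode a whole potential.

**Randomly corrected FALD (RC-FALD).** Put
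$$N^0=\sqrt{2\tau/b}\,\tilde W,\qquad N^i=\sqrt{2(1-\tau)}\,\tilde W^i,\qquad \bar N=b^{-1}\sum_{i=1}^bN^i,$$
so that $N^0+\bar N=\sqrt{2/b}\,W$. We describe a step of length $h$ from a public point $x$. Time and noise increments are measured from the start of the step.

(1) **Public path.** Average the gradients to get $g=\nabla\bar U(x)$. The *first-order version* sets $A=0$. The *second-order version* sets $A=\nabla^2\bar U(x)$, using $d$ more rounds. Every client computes
$$Z_t=x+\int_0^te^{-(t-s)A}(dN^0_s-g\,ds).$$

(2) **Local paths.** With $r^i(x')=\nabla U^i(x')-g-A(x'-x)$, client $i$ computes
$$Y^i_t=Z_t+\int_0^te^{-(t-s)A}\big(dN^i_s-r^i(Z_s)\,ds\big).$$
Draw a fresh public time $u$ uniformly from $[0,h]$, and publish $Y_u=b^{-1}\sum_iY^i_u$.

(3) **Correction.** Publish the next iterate
$$x^+=\frac1b\sum_i\Big[Y^i_h-he^{-(h-u)A}\big(r^i(Y_u)-r^i(Z_u)\big)\Big].$$

The scheme starts from $0$ at a negative time and outputs its iterate at time $0$. Section 5 specifies the step lengths and the rounding.

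**Theorem 1.** *For every integer $n\ge2$, RC-FALD can be run with word length $w\lesssim\log(bdn)$ so that the following hold.*

*(i) Under A1, the first-order version uses $\lesssim n$ rounds, and*
$$\mathbb E|\hat X-\mathsf X_0|^2\lesssim\frac db\Big(\frac{1-\tau}{n^2}+\frac1{n^4}\Big).$$

*(ii) Under A1 and HX1, the second-order version uses $\lesssim dn$ rounds, and*
$$\mathbb E|\hat X-\mathsf X_0|^2\lesssim\frac db\Big(1+\frac db\Big)^2\Big(\frac{1-\tau}{n^3}+\frac1{n^6}\Big).$$

**Lower bounding the error of any protocol.** We prove the converse in a more permissive model. Alice holds the potentials and noises of the first $\lfloor b/2\rfloor$ clients, and Bob holds the others. Both know $\tilde W$ and the seed. They run an arbitrary measurable communication protocol, with the usual prefix-free transcripts, and one of them outputs $\hat X$.

By exchanging partial sums, they can simulate $R$ averaging rounds with $2Rwd$ bits. They can also simulate any other server, using no more bits than it sends and receives.

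**Theorem 2.** *Let $d\ge4$ and let $n\ge1$ be an integer. Suppose that Alice and Bob exchange at most $nd$ bits in expectation, for every admissible choice of potentials.*

*(i) There are potentials satisfying A1 for which*
$$\mathbb E|\hat X-\mathsf X_0|^2\gtrsim\frac db\Big(\frac{1-\tau}{n^2}+\frac1{n^4}\Big).$$

*(ii) There are potentials satisfying A1 and HX1 for which*
$$\mathbb E|\hat X-\mathsf X_0|^2\gtrsim\frac db\Big(\frac{1-\tau}{bn^3}+\frac1{b^2n^6}\Big).$$

*In both cases the $U^i$ are $C^\infty$ and are all minimized at $0$.*

In particular, the heterogeneity $\mathsf H=b^{-1}\sum_i|\nabla U^i(x_\star)|^2$ of Plassier et al. vanishes on the hard instances.

**Communication costs.** Define
$$n_\epsilon=\sqrt{(1-\tau)d/b}\;\epsilon^{-1}+(d/b)^{1/4}\epsilon^{-1/2}.$$

**Corollary 3.** *There are $c,C>0$, depending only on $m,L$, with the following property. Let $d\ge4$, $\epsilon^2\le cd/b$ and $w=\lceil C\log(bdn_\epsilon)\rceil$. Let $R_\epsilon$ be the least worst-case expected number of averaging rounds that guarantees tracking error at most $\epsilon^2$ under A1. Then*
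$$n_\epsilon/w\lesssim R_\epsilon\lesssim n_\epsilon.$$

Ignoring logarithms, the numbers of rounds compare as follows.

| | Shared noise, $\tau=1$ | Private noise, $\tau=0$ |
|---|---|---|
| Bound (1) for VR-FALD\* | $(d/b)^{1/2}\epsilon^{-1}$ | $d\,\epsilon^{-2}$ |
| Optimal under A1 | $(d/b)^{1/4}\epsilon^{-1/2}$ | $(d/b)^{1/2}\epsilon^{-1}$ |
| Optimal under A1 and HX1, fixed $d,b$ | $\epsilon^{-1/3}$ | $\epsilon^{-2/3}$ |

Under A1, private noise dominates the cost as soon as $1-\tau$ exceeds $\epsilon\sqrt{b/d}$.

## 3 Proofs outline

**Bounding the error of RC-FALD.** With shared noise and $h=1/n$, the public path is within order $h^{3/2}\sqrt{d/b}$ of the solution. The clients integrate their gradients along it exactly. The remaining force is estimated at a random time, which gains a factor $h^{1/2}$ over the whole run.

**Finding a bilinear form.** For Theorem 2, both parties add random bumps to a quadratic potential, on cells of width $\ell=n^{-1/2}$. A bump of Bob's displaces the path. A bump of Alice's, met afterwards, transfers this displacement to another coordinate. That coordinate therefore contains a bilinear form in the two sets of coefficients. Lemma 7 shows that higher-order terms are negligible.

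**Bounding its determinant.** Brownian motion in three dimensions is transient. As a result, a constant fraction of the $n$ time windows contain a cell that is visited in no other window (Lemma 8). On these cells the form is triangular, because a displacement cannot act on the past. An entropy argument converts its determinant into a communication bound (Lemma 5).

**Private noise.** When $\tau<1$, Bob's Brownian motion takes the place of his bumps. It displaces the path by $\sqrt{1-\tau}\,\ell$ in a window instead of $\ell^3$, which gives the other term.

## 4 Conclusion

We have found the best tracking guarantee available to federated Langevin methods under A1, jointly in $d$, $b$, $\tau$ and $\epsilon$, up to the word length. It limits every analysis that couples the output synchronously with (2). It does not limit the Wasserstein error of other samplers.

Under HX1 our bounds match in $\epsilon$ and $\tau$, but not in $d$ and $b$. That gap, the dependence on $L/m$, and the underdamped case remain open.

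# Supplementary Materials

## 5 Study of RC-FALD

Let $\lambda_h=1$ for the first-order version and $\lambda_h=\sqrt{hd/b}$ for the second-order version. Set
$$\varphi(h)=\frac db\big[(1-\tau)\lambda_h^2h^2+\lambda_h^4h^4\big].$$
Constants in this section depend only on the constants in the assumptions.

**Lemma 4.** *There is $h_0>0$ such that an unrounded step of length $h\le h_0$ satisfies*
$$\mathbb E|x^+-\mathsf X_h|^2\le e^{-mh}\,\mathbb E|x-\mathsf X_0|^2+Ch\varphi(h),$$
*where time is measured from the start of the step.*

*Proof.* Assume $h\le\min(1,1/(2L))$. Let $r$ and $Y$ be the averages of the $r^i$ and the $Y^i$. For a path $P$ on $[0,h]$, define
$$V_t=\int_0^te^{-(t-s)A}d\bar N_s,\qquad\Phi(P)_t=Z_t+V_t-\int_0^te^{-(t-s)A}r(P_s)\,ds.$$
Let $S$ solve (2) from $x$, and let $\mathbb E_u$ denote expectation over $u$ alone. Then
$$S=\Phi(S),\qquad Y=\Phi(Z),\qquad\mathbb E_ux^+=\Phi(Y)_h.$$

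The map $r$ is $L$-Lipschitz and $r(x)=0$. Hence $Z$, $Y$ and $S$ stay within $2\rho$ of $x$, where $\rho=\|Z-x\|_\infty+\|V\|_\infty$. On that ball, $r$ is $\Lambda$-Lipschitz with $\Lambda=L$ in the first-order version and $\Lambda=\min(L,2\tilde L\rho)$ in the second-order version.

Put $\Gamma=\Lambda(\|V\|_\infty+h\Lambda\rho)$, so that $\Lambda\|Y-Z\|_\infty\le\Gamma$. From $\|S-Y\|_\infty\le h\Lambda\|S-Z\|_\infty$ we get $\|S-Y\|_\infty\le2h\Gamma$. Therefore
$$|\mathbb E_ux^+-S_h|\le2Lh^2\Gamma,\qquad\mathbb E_u|x^+-\mathbb E_ux^+|^2\le h^2\Gamma^2.$$
Let $\delta=|x-\mathsf X_0|$. Since $|S_h-\mathsf X_h|\le e^{-mh}\delta$, Young's inequality gives
$$\mathbb E_u|x^+-\mathsf X_h|^2\le e^{-3mh/2}\delta^2+Ch^2\Gamma^2.\tag{3}$$

Integration by parts shows that $\|V\|_\infty\le2\|\bar N\|_\infty$ and $\rho\le hL\delta+\rho_0$, where
$$\rho_0=h|\nabla\bar U(\mathsf X_0)|+2\|N^0\|_\infty+2\|\bar N\|_\infty.$$
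If $hL\delta\ge\rho_0$, then $\Gamma\le Ch\delta$. Otherwise $\Gamma\le C\Lambda_0(\|\bar N\|_\infty+h\Lambda_0\rho_0)$, with $\Lambda_0=1$ or $\Lambda_0=\rho_0$ according to the version.

Integration by parts under $\pi$ gives, for $k\ge1$,
$$\mathbb E|\mathsf X_0-x_\star|^{2k}\le\frac{d+2k-2}{bm}\,\mathbb E|\mathsf X_0-x_\star|^{2k-2}.\tag{4}$$
With Doob's inequality, we obtain $\mathbb E\rho_0^6\le C(hd/b)^3$ and $\mathbb E\|\bar N\|_\infty^4\le C((1-\tau)hd/b)^2$. Thus
$$h^2\,\mathbb E\Gamma^2\le Ch^4\,\mathbb E\delta^2+Ch\varphi(h).$$
Insert this in (3) and take $h_0$ small. ∎

**Proof of Theorem 1.** Start from $0$ at time $-T_n$, where $T_n=\lceil8m^{-1}\log n\rceil$. For $0\le j<T_n$, divide $[-j-1,-j]$ into
$$n_j=\lceil\max(ne^{-mj/12},1/h_0)\rceil$$
equal steps. There are $O(n)$ steps, all of length $h\gtrsim1/n$. Each takes $3$ or $d+3$ rounds.

*Rounding.* Let $\Xi=bdn$. The clients round all entries to multiples of $\Xi^{-K}$, for a large constant $K$, and submit the corresponding integers. Ignore the modulus for now. Each published vector or matrix then has rounding error at most $\varpi=d\,\Xi^{-K}\le1$.

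Compare a rounded step with an exact step from the same $x$. The matrices $e^{-tA}$ and $Ae^{-tA}$ change by at most $C\varpi$. The value $r(x')$ changes by at most $\varpi(1+|x'-x|)$, and the new $r$ is $(L+1)$-Lipschitz. The exact paths stay within $2\rho$ of $x$. After integrating the noise terms by parts, we find successively that $Z$, $Y$ and $x^+$ change by at most $C\varpi(1+\delta+\rho_0)$.

For $K$ large, Lemma 4 and Young's inequality therefore give
$$\mathbb E|x^+-\mathsf X_h|^2\le e^{-3mh/4}\,\mathbb E\delta^2+Ch\varphi(h)$$
for the rounded step.

*Summation.* The polynomial $\varphi$ has nonnegative coefficients and degree at most $6$, so $\varphi(1/n_j)\le e^{mj/2}\varphi(1/n)$. By A1 and (4), the initial squared error is at most $Cd/b$. The final squared error is thus at most
$$Ce^{-3mT_n/4}\frac db+C\sum_je^{-3mj/4}\varphi(1/n_j)\lesssim\frac{d}{bn^6}+\varphi(1/n).$$
This gives both stated bounds.

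*Word length.* The same recursion bounds the second moment of every published average by $\Xi^C$. By Markov's inequality, the probability that some integer sum leaves $(-2^{w-1},2^{w-1})$ is at most $\Xi^{C'}4^{-w}$. Outside this event, reduction modulo $2^w$ changes nothing, however large the individual submissions are.

Finally, project the output on the centered ball of radius $\Xi^{K'}$. Its tracking error is at most twice the bound above, plus
$$2\,\Xi^{-2K'}\mathbb E|\mathsf X_0|^4+8\,\Xi^{2K'+C'}4^{-w}.$$
A large constant $K'$, followed by a suitable $w\lesssim\log\Xi$, makes this at most $d/(bn^6)$. ∎

## 6 Hard instances and technical results

### 6.1 Estimating bilinear forms

**Lemma 5.** *Alice and Bob hold independent bounded random vectors $\xi,\eta\in\mathbb R^q$, each with density at most $e^{3q}$. Split both into blocks $\xi_\beta,\eta_\beta$ of matching sizes. Let the $M_\beta$ be fixed triangular matrices whose diagonal entries have absolute value at least $\mu$. If a deterministic protocol has transcript $\Pi$ of expected length $B$, then for all measurable $F_\beta,F'_\beta$,*
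$$\sum_\beta\mathbb E\big|\xi_\beta^\top M_\beta\eta_\beta-F_\beta(\xi,\Pi)-F'_\beta(\eta,\Pi)\big|^2\ge c\mu^2q\,4^{-B/q},$$
*where $c>0$ is absolute.*

*Proof.* Condition on a transcript of probability $p>0$. The inputs producing it form a product set. So $\xi$ and $\eta$ remain independent, and their joint density is at most $e^{6q}/p$. Let $\Sigma_\beta,\Sigma'_\beta$ be the conditional covariances of $\xi_\beta,\eta_\beta$.

Take conditionally independent copies $\xi',\eta'$. The alternating sum of the $\beta$-th error over the four pairs of inputs equals $(\xi_\beta-\xi'_\beta)^\top M_\beta(\eta_\beta-\eta'_\beta)$. This has second moment $4\operatorname{tr}(M_\beta^\top\Sigma_\beta M_\beta\Sigma'_\beta)$. Hence the total conditional squared error is at least
$$\frac14\sum_\beta\operatorname{tr}(M_\beta^\top\Sigma_\beta M_\beta\Sigma'_\beta)\ge\frac{\mu^2q}4\Big(\prod_\beta\det\Sigma_\beta\det\Sigma'_\beta\Big)^{1/q},$$
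by the arithmetic–geometric mean inequality for the $q$ nonnegative eigenvalues.

The differential entropy of $(\xi,\eta)$ under this conditioning is at least $\log p-6q$. By subadditivity and the Gaussian maximum-entropy bound, it is at most
$$q\log(2\pi e)+\tfrac12\sum_\beta\log(\det\Sigma_\beta\det\Sigma'_\beta).$$
The conditional error is therefore at least $c\mu^2qp^{2/q}$.

Average over transcripts and apply Jensen's inequality. The entropy of a prefix-free transcript is at most $B$ bits, which gives the claim. ∎

We will apply the lemma conditionally, with $q$ and $B$ random. The function $(q,B)\mapsto q4^{-B/q}$, extended by $0$ at $q=0$, is convex, increasing in $q$ and decreasing in $B$. Consequently, for $c_1>0$,
$$\mathbb Eq\ge c_1nd\ \text{ and }\ \mathbb EB\le nd\quad\Longrightarrow\quad\mathbb E[q4^{-B/q}]\ge c_14^{-1/c_1}nd.\tag{5}$$

### 6.2 The potentials

Let $\lambda=(L+m)/2$. Replace $\mathsf X_t$ by $\sqrt{b\lambda}\,\mathsf X_{t/\lambda}$ and $U^i(x)$ by $bU^i(x/\sqrt{b\lambda})$, and rescale the Brownian motions accordingly. Equation (2) becomes
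$$d\mathsf X_t=-\nabla\bar U(\mathsf X_t)\,dt+\sqrt2\,dW_t.$$
The Hessians must now lie within $(L-m)/(L+m)$ of the identity. To return to the original units, divide squared errors by $b\lambda$ and multiply third derivatives by $\lambda^{3/2}\sqrt b$.

It suffices to treat $n$ larger than an absolute constant, since we may replace $n$ by a constant multiple. Put $\ell=n^{-1/2}$, and let $a>0$ be small. From now on, $c,C$ are absolute constants. In particular they do not depend on $a$ or $n$.

Fix a smooth $\phi:\mathbb R^3\to\mathbb R$ supported in $[-\frac14,\frac14]^3$, with $\phi(z)=z_1$ on $[-\frac18,\frac18]^3$. For $v\in(\mathbb Z+\frac12)^3$, define the cell $Q_v=\ell(v+[-\frac12,\frac12)^3)$. Let the coefficients $\xi_v,\eta_v$ be independent, uniform on $[-1,1]$, and independent of the noise and the seed. For $(z,y)\in\mathbb R^3\times\mathbb R$, set
$$f_{\rm A}(z,y)=a\ell^2\sin(y/\ell)\sum_v\xi_v\phi(z/\ell-v),\qquad f_{\rm B}(z,y)=a\ell^2\sum_v\eta_v\phi(z/\ell-v).$$
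The bumps have disjoint supports. So $f=f_{\rm A}+f_{\rm B}$, and each of its two terms, satisfies
$$\|\nabla^kf\|_\infty\le Ca\ell^{2-k},\qquad1\le k\le4.\tag{6}$$

Form $\lfloor d/4\rfloor$ disjoint blocks of four coordinates, with independent copies of these functions. Give Alice's and Bob's clients, respectively, the potentials
$$\frac{|x|^2}2+\frac b{\lfloor b/2\rfloor}\sum_\beta f_{\rm A}^\beta(x_\beta),\qquad\frac{|x|^2}2+\frac b{\lceil b/2\rceil}\sum_\beta f_{\rm B}^\beta(x_\beta).$$
The Hessians are block diagonal, the prefactors are at most $3$, and the perturbations vanish near $0$. Let $a_0$ be a small constant, depending only on the constants in the assumptions. By (6):

- A1 holds for $a=a_0$.
- A1 and HX1 hold for $a=a_0/\sqrt{bn}$.

The same is true if we set $f_{\rm B}=0$. It remains to prove that, in the new units,
$$\sup_U\mathbb E|\hat X-\mathsf X_0|^2\ge cd\max\{a^4\ell^8,\ (1-\tau)a^2\ell^4\},\tag{7}$$
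where $U$ ranges over these two families. We bound the supremum below by the average over the coefficients.

### 6.3 Supporting lemmas

Consider one block. Let $O_t=(z_t,y_t)$ be the stationary Ornstein–Uhlenbeck process $dO=-O\,dt+\sqrt2\,dW$. Write $(\mathcal Jg)_t=\int_{-\infty}^te^{-(t-s)}g_s\,ds$. The deviation $D=\mathsf X-O$ is bounded and solves
$$D=-\mathcal J\nabla f(O+D).\tag{8}$$
The Gaussian transition density of $z$ shows that, for any starting point $x$ and any ball $\mathcal B\subset\mathbb R^3$ of radius $r\ell$,
$$\mathbb P_x(z_t\in\mathcal B)\le Cr^3\ell^3(1+t^{-3/2}).\tag{9}$$

**Lemma 6.** *Let $\omega_v=\int_{-\infty}^0e^{t/3}\mathbf 1\{z_t\in Q_v\}\,dt$. Then $\|\sum_v\omega_v^2\|_9\le C\ell^2$.*

*Proof.* Use (9) for $t\ge\ell^2$ and the trivial bound for smaller $t$. From any starting point, the expected time spent in a ball of radius $2\ell$ during $[0,S]$ is at most $C\ell^2(1+S)$. Ordering nine times and using the Markov property bounds the ninth moment of this time by $9!\,(C\ell^2(1+S))^9$. Now
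$$\sum_v\omega_v^2\le2\int_{-\infty}^0e^{s/3}\int_s^0\mathbf 1\{|z_t-z_s|\le2\ell\}\,dt\,ds.$$
Conditioning on $z_s$, the inner integral has $L^9$ norm at most $C\ell^2(1+|s|)$. Minkowski's inequality concludes. ∎

Define the first three terms of the expansion of (8):
$$D^1=-\mathcal J\nabla f(O),\qquad D^2=-\mathcal J[\nabla^2f(O)D^1],$$
$$D^3=-\mathcal J\big[\nabla^2f(O)D^2+\tfrac12\nabla^3f(O)(D^1,D^1)\big].$$
All these processes are bounded and stationary. Norms are taken over both the noise and the coefficients.

**Lemma 7.** *If $a$ is smaller than an absolute constant, then*
$$\|D_t\|_2\le Ca\ell^2,\qquad\|D_t-D^1_t-D^2_t\|_2\le Ca^3\ell^4.$$
*The same holds when $f_{\rm B}=0$.*

*Proof.* For $k\le3$, $D_0^k$ is a sum of integrals over $k$ negative times. Their exponential weights are at most $e^{\min_jt_j}\le\prod_je^{t_j/3}$. By (6), the derivatives in each integrand contribute at most $Ca^k\ell$.

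Given $O$, each coordinate of $D^k_0$ is therefore a sum of ordered products of $k$ variables among the $\xi_v,\eta_v$. A product with cells $v_1,\dots,v_k$ has coefficient at most $Ca^k\ell\,\omega_{v_1}\cdots\omega_{v_k}$ in absolute value. The sum converges absolutely because $\sum_v\omega_v=3$.

The variables are independent, symmetric and bounded by $1$. In the sixth power, a product has nonzero mean only if its $6k$ variables can be matched in equal pairs. Summing over pairings gives
$$\mathbb E\big[|D_0^k|^6\mid O\big]\le C(a^k\ell)^6\Big(\sum_v\omega_v^2\Big)^{3k}.$$
By Lemma 6, $\|D^k_t\|_6\le Ca^k\ell^{k+1}$.

Put $\bar D=D^1+D^2+D^3$ and
$$\mathcal R=\nabla f(O+\bar D)-\nabla f(O)-\nabla^2f(O)(D^1+D^2)-\tfrac12\nabla^3f(O)(D^1,D^1).$$
Taylor's formula and (6) give
$$|\mathcal R|\le Ca\big(|D^3|+\ell^{-1}|\bar D-D^1||\bar D+D^1|+\ell^{-2}|\bar D|^3\big),$$
so $\|\mathcal R_t\|_2\le Ca^4\ell^4$. By (8),
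$$D-\bar D=-\mathcal J[\nabla f(O+D)-\nabla f(O+\bar D)+\mathcal R].$$
Stationarity yields $\|D_t-\bar D_t\|_2\le Ca\|D_t-\bar D_t\|_2+Ca^4\ell^4$. For small $a$ the first term can be absorbed, and both claims follow. ∎

Let $T=\ell^{-1/2}$. Divide $[-1,0]$ into consecutive closed windows $I_1,\dots,I_n$ of length $\ell^2$, and let $I'_j$ be the middle third of $I_j$. Fix $\varepsilon_0=(400\|\nabla\phi\|_\infty^2)^{-1}$. Call window $j$ *good, with cell $v$*, if:

- **(G1)** $z_t\notin Q_v$ for $t\in[-T,0]\setminus I_j$.
- **(G2)** $|z_t/\ell-v|\le\frac1{16}$ and $\cos(y_t/\ell)\ge\frac12$ for $t\in I_j'$.
- **(G3)** $z$ spends time at most $\varepsilon_0\ell^2$ in $Q_v$ during $I_j\setminus I'_j$.

Distinct good windows have distinct cells.

**Lemma 8.** *There is an absolute $p_0>0$ such that, for all large $n$, each window is good with probability at least $p_0$.*

*Proof.* Write $I_j=[s,s+\ell^2]$. Let $K\ge1/\varepsilon_0$ be a constant chosen below, and take $\ell$ small in terms of $K$.

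*Steering the path.* Given $O_s$, choose a lattice point $v$ and an integer $k$ with
$$K\le|v-z_s/\ell|\le K+2,\qquad|2\pi k-y_s/\ell|\le\pi.$$
Let $\psi:[0,1]\to\mathbb R^4$ move at constant speed from $O_s/\ell$ to $(v,2\pi k)$ during the first third, rest during the second, and return at constant speed during the last. Consider
$$\mathcal T=\Big\{|O_s|\le1,\ \sup_{u\in[0,1]}|O_{s+\ell^2u}/\ell-\psi(u)|\le\tfrac1{16}\Big\}.$$
For a standard Brownian motion $W'$ independent of $O_s$,
$$(O_{s+\ell^2u}-O_s)/\ell=\sqrt2\,W'_u-\ell\int_0^uO_{s+\ell^2r}\,dr.$$
The energy of $\psi$ is at most $CK^2$. By the Cameron–Martin formula, $\sqrt2W'$ stays within $1/32$ of $\psi-\psi(0)$ with probability bounded below in terms of $K$ alone. On that event, if $|O_s|\le1$, Grönwall's inequality makes the drift term $O_K(\ell)$. Thus $\mathbb P(\mathcal T)\ge p_K>0$ for small $\ell$.

On $\mathcal T$, (G2) holds. If $z_t\in Q_v$, the $z$-component of $\psi$ is within distance $1$ of $v$. Outside the middle third it has speed at least $3K$, so (G3) holds too.

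*Avoiding other visits.* On $\mathcal T$, the cell and both endpoints $z_s,z_{s+\ell^2}$ lie in $\{|z|\le2\}$. The endpoints are at distance at least $K\ell/2$ from the cell. Given the path on $I_j$, the future and the reversed past are Ornstein–Uhlenbeck processes started at these endpoints, by the Markov property and reversibility. It suffices to show that each hits $\overline{Q_v}$ before time $T$ with probability at most $1/4$.

For $|x|\le2$ and $t\le1$, we have $\mathbb E_x\sup_{r\le t}|z_r-x|^2\le Ct$. So a hit before time $K\ell^2$ has probability at most $C/K$. The same estimate shows that, after a hit, the process stays within $C\ell$ of $\ell v$ for time $\ell^2$ with probability at least $1/2$. By the strong Markov property and (9), a first hit in $[K\ell^2,T]$ has probability at most
$$2\ell^{-2}\int_{K\ell^2}^{T+1}C\ell^3(1+t^{-3/2})\,dt\le C(\ell^{1/2}+K^{-1/2}).$$
Choose $K$ large and then $n$ large. We obtain $p_0=p_K/2$. ∎

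## 7 Lower bound on the tracking error

We prove the two bounds in (7) separately.

### 7.1 The cost of split potentials

Reveal all Brownian motions to both parties. This can only help them, so the argument covers every $\tau$.

Since $\partial_yf_{\rm B}=0$, the $y$-coordinate of $D^1_0$ does not involve $\eta$. The $y$-coordinate of $D^2_0$ is
$$\iint_{s<t<0}e^s\,\nabla\partial_yf_{\rm A}(O_t)\cdot\nabla f(O_s)\,ds\,dt.$$
The region $s<-T$ contributes at most $Ca^2\ell(1+T)e^{-T}\le Ca^2\ell^5$. By Lemma 7, the $y$-coordinate of $\mathsf X_0$ in each block therefore has the form
$$F(\xi,O)+\sum_{v,v'}M_{vv'}\xi_v\eta_{v'}+\mathcal R',\qquad\|\mathcal R'\|_2\le C(a+\ell)a^2\ell^4,\tag{10}$$
where
$$M_{vv'}=a^2\ell\iint_{-T<s<t<0}e^s\cos(y_t/\ell)\,\nabla\phi(z_t/\ell-v)\cdot\nabla\phi(z_s/\ell-v')\,ds\,dt.$$

Restrict $M$ to the cells of the good windows, in chronological order. If the window of $v$ precedes that of $v'$, then (G1) gives $M_{vv'}=0$. The restricted matrix is thus triangular.

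In a diagonal entry, both times lie in the same window $I_j$. By (G2), the pairs in $I'_j\times I'_j$ contribute at least $a^2\ell^5/(36e)$. By (G3), the other pairs contribute at most $2\varepsilon_0\|\nabla\phi\|_\infty^2a^2\ell^5$ in absolute value. Hence
$$M_{vv}\ge a^2\ell^5/200.$$

Now condition on the noise, the seed, and all coefficients outside the good cells. The protocol becomes deterministic. Each party has $q$ independent uniform inputs, where $q$ counts the good windows in all blocks. Apart from $\mathcal R'$ and the triangular forms, each term of (10) depends on the remaining inputs of at most one party. So does the output, given the transcript.

Lemma 8 gives $\mathbb Eq\ge p_0n\lfloor d/4\rfloor$. By Lemma 5 and (5), the total squared error in estimating the quantities (10) without their remainders is at least
$$ca^4\ell^{10}nd=ca^4\ell^8d.$$
The remainders have total second moment at most $C(a+\ell)^2a^4\ell^8d$. For small $a_0$ and large $n$, the triangle inequality in $L^2$ gives
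$$\mathbb E|\hat X-\mathsf X_0|^2\ge ca^4\ell^8d.$$

### 7.2 The cost of private noise

Let $\tau<1$ and take $f_{\rm B}=0$. Bob's contribution to $W$ is $\sigma W^{\rm B}$, where $W^{\rm B}$ is a standard Brownian motion and $(1-\tau)/2\le\sigma^2\le1$. We perform the following construction in each block.

**Bob's hidden variables.** Fix a nonzero smooth $\chi\ge0$ supported in $[\frac13,\frac23]$. With $s_j$ the left endpoint of $I_j$, put
$$\chi_j(t)=\nu\ell\,\chi\big((t-s_j)/\ell^2\big),\qquad k_j=\dot\chi_j+\chi_j,\qquad\nu^{-2}=\int\dot\chi^2+\ell^4\int\chi^2.$$
The $k_j$ are orthonormal, $\mathcal Jk_j=\chi_j$, and $c\le\nu\le C$. Let $\zeta_j$ be the Wiener integral of $k_j$ against the first coordinate of $W^{\rm B}$. The $\zeta_j$ are independent standard Gaussians, and $\zeta_j$ contributes $\sqrt2\sigma\zeta_j\chi_j$ to the first coordinate of $O$.

Fix an absolute $\theta\in(0,1]$ such that $\theta^2\le p_0/2$ and $\sqrt2\theta\chi_j\le\ell/16$. Write
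$$\zeta_j=g_j+\theta\eta_j,\qquad g_j\in\theta\mathbb Z,\quad\eta_j\in[0,1).$$
Let $\mathcal P$ be generated by the seed, the $g_j$, and the component of the Gaussian family $(\tilde W,\tilde W^1,\dots,\tilde W^b)$ orthogonal to all the $\zeta_j$. Given $\mathcal P$, Alice's data depend only on $\xi$, and Bob's only on $\eta$.

The $\eta_j$ are conditionally independent. If $|g_j|\le2/\theta$, the logarithm of the conditional density of $\eta_j$ is $3$-Lipschitz on $[0,1)$, so this density is at most $e^3$. Moreover,
$$O=O'+\Delta e_1,\qquad\Delta=\sqrt2\sigma\theta\sum_j\eta_j\chi_j\in[0,\sigma\ell/16],$$
where $O'$ is $\mathcal P$-measurable.

**Expansion.** For small $a$, the contraction principle gives a unique bounded solution of $D'=-\mathcal J\nabla f(O'+D')$. It depends only on $\mathcal P$ and $\xi$. Put
$$G=-\mathcal J[\nabla f(O)-\nabla f(O')].$$
If $z_s$ or $z'_s$ lies in the support of the bump indexed by $v$, then $z_s\in Q_v$. Also, $\Delta$ vanishes outside $[-1,0]$. So for $t\le0$, the coefficient of $\xi_v$ in $G_t$ has norm at most $Ca\sigma\ell\,\omega_v$. Lemma 6 gives $\|G_t\|_2\le Ca\sigma\ell^2$. Next,
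$$\begin{aligned}D-D'-G={}&-\mathcal J[\nabla f(O+D)-\nabla f(O'+D)-\nabla f(O)+\nabla f(O')]\\&-\mathcal J[\nabla f(O'+D)-\nabla f(O'+D')].\end{aligned}$$
By (6), the first bracket has norm at most $Ca\ell^{-1}|\Delta||D|$, and the second at most $Ca(|D-D'-G|+|G|)$. Take the supremum of the $L^2$ norms over $t\le0$ and use Lemma 7. For small $a$ we obtain
$$\mathsf X_0=O'_0+D'_0+G_0+\mathcal R'',\qquad\|\mathcal R''\|_2\le Ca^2\sigma\ell^2.\tag{11}$$

**A diagonal form.** Call window $j$ *usable, with cell $v$*, if $|g_j|\le2/\theta$ and, for every value of $\eta\in[0,1]^n$, the path $O'+\Delta e_1$ satisfies:

- $z_t/\ell-v\notin[-\frac14,\frac14]^3$ on $[-1,0]\setminus I_j$;
- $z_t/\ell-v\in[-\frac18,\frac18]^3$ and $\cos(y_t/\ell)\ge\frac12$ on $I'_j$.

This property is $\mathcal P$-measurable, and distinct usable windows have distinct cells. Changing $\eta$ moves $z$ by at most $\ell/16$ and leaves $y$ fixed. Hence every good window with $|\zeta_j|\le1/\theta$ is usable. Each window is therefore usable with probability at least $p_0-\theta^2\ge p_0/2$.

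Recall that $\phi(z)=z_1$ on $[-\frac18,\frac18]^3$ and that $\Delta=0$ on $I_j\setminus I'_j$. For a usable pair $(j,v)$, the coefficient of $\xi_v$ in the $y$-coordinate of $G_0$ is thus exactly $-\mu_j\eta_j$, where
$$\mu_j=\sqrt2\,a\sigma\theta\int_{I'_j}e^t\cos(y_t/\ell)\chi_j(t)\,dt\ge ca\sigma\ell^3.$$
The number $\mu_j$ is $\mathcal P$-measurable.

Condition on $\mathcal P$ and on all $\xi_v,\eta_j$ that do not belong to usable pairs. The rest of the $y$-coordinate of $G_0$ then depends only on $\eta$, and $D'_0$ depends only on $\xi$. Apply Lemma 5 with diagonal matrices, followed by (5). The total squared error in estimating the $y$-coordinates of (11) without their remainders is at least
$$ca^2\sigma^2\ell^6nd=ca^2\sigma^2\ell^4d.$$
The remainders have total second moment at most $Ca^4\sigma^2\ell^4d$. For small $a_0$, it follows that
$$\mathbb E|\hat X-\mathsf X_0|^2\ge c(1-\tau)a^2\ell^4d.$$

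This proves (7). Dividing by $b\lambda$ and substituting $a=a_0$ or $a=a_0/\sqrt{bn}$ gives the two parts of Theorem 2. ∎

## 8 Analysis of the communication cost

**Proof of Corollary 3.** The upper bound is Theorem 1(i), with $n$ a sufficiently large multiple of $n_\epsilon$. The proof of that theorem allows any larger word length.

Conversely, suppose that $R$ expected rounds achieve tracking error $\epsilon^2$. Theorem 2(i) applies with $n=\lfloor2Rw\rfloor+1$ and gives $2Rw+1\gtrsim n_\epsilon$. The condition $\epsilon^2\le cd/b$ implies $n_\epsilon\ge c^{-1/4}$. For small $c$ the additive $1$ can be absorbed, so $R\gtrsim n_\epsilon/w$. ∎

For fixed $d\ge4$ and $b$, the same argument with parts (ii) of Theorems 1 and 2 gives the cost $(1-\tau)^{1/3}\epsilon^{-2/3}+\epsilon^{-1/3}$ under HX1, up to a factor $O(\log(1/\epsilon))$.
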